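# The Price of Computation in Top-k Bandits with Kendall Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process bandits with Kendall kernels learn top-$k$ recommendations from one scalar reward per round. Their regret grows as $\sqrt T$ when the acquisition function is maximized exactly over all rankings, but implementations use heuristics with no guarantee. We study how regret depends on running time. We consider rewards of bounded RKHS norm, product rank weights that are nonincreasing and decay no faster than $1/r$, and horizons $T$ above a fixed polynomial in the number of items $n$. Our lower bounds assume the randomized exponential time hypothesis. For uniform or DCG weights, the best regret of a polynomial-time algorithm, in the worst case over $n$ and $k$, is $T/\sqrt{\log T}$ up to powers of $\log\log T$. For running time $2^s\,\mathrm{poly}(n,T)$ with $\log T\le s\le k/\mathrm{polylog}\,k$, we give the optimal regret for all such weights by an explicit formula, up to powers of $\log k$. The algorithm rests on a structural result: up to error $\varepsilon$, a unit-norm Kendall reward is determined by $\mathrm{polylog}(k)/\varepsilon^2$ scores that are additive over the recommended items.

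## 1 Introduction

A top-$k$ recommender displays an ordered list of $k$ out of $n$ items. The value of a list can depend on interactions among its items, and the platform often observes only one number for the whole list. Yadav, Sheldon and Musco [22] model this *full-bandit* problem with Kendall kernels [9, 10]. For rewards of bounded norm in the reproducing kernel Hilbert space (RKHS) and contexts of dimension $c$, their GP-TopK algorithm has regret $\tilde{\mathcal O}(n^2c\sqrt T)$.

That bound assumes exact maximization of the acquisition function over all top-$k$ rankings. Their running-time bound instead assumes local search, and they list this mismatch as a limitation. This leaves a basic question about the model open: *how small can the regret of an efficient algorithm be?*

NP-hardness of ordering problems does not settle the question. It leaves open whether efficient algorithms must have linear regret, what additional computation buys, and how the kernel affects the answer. We give nearly matching upper and lower bounds, summarized in Table 1.

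**Table 1:** Optimal average regret $\mathbb E R_T/T$ in total time $2^s\,\mathrm{poly}(n,c,T)$, for unit-norm rewards, noise bounded by 1, and $n^{12}\le T\le 2^s$. Lower bounds assume the randomized exponential time hypothesis. Here $C$ is a large constant and $\tilde\Theta$ hides powers of $\log k$. The normalizer $Z$, the function $h$, and admissible weights are defined in Section 2.1.

| Rank weights | Budget | Average regret |
|---|---|---|
| any admissible | $s\log^C s\le k$ | $\tilde\Theta\big(h(s)/(Z\sqrt s)\big)$ |
| uniform or DCG | $s\log^C s\le k$ | $\tilde\Theta\big(s^{-1/2}/Z\big)$ |
| $r^{-\alpha}$, $1/2<\alpha\le1$ | $s\log^C s\le k$ | $\tilde\Theta\big(s^{1/2-2\alpha}/Z\big)$ |
| any admissible | $Ck\log k\le s\le (k\log n)/C$ | $2^{-\Theta(s/k)}/Z$ |

Earlier work on kernel bandits does not determine this tradeoff. Deshwal et al. [4] optimize acquisition functions on permutations by relaxations and heuristics. Kim et al. [12] bound regret in terms of the accuracy of the acquisition solver. The recent near-optimal algorithm of Zhang et al. [23] for adversarial rewards takes time cubic in the number of arms.

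In offline optimization, Arora et al. [1] and Frieze and Kannan [6] give additive approximation schemes for dense ordering and quadratic assignment problems with bounded entries. The closest result in spirit is due to Jain et al. [8]. They approximate Ising free energies with error controlled by a Frobenius norm, and show under Gap-ETH that their subexponential-time regime is tight. Our setting adds three requirements. The solution must be a matching of items to unequally weighted ranks, the error must not grow with $n$, and for convolutional kernels it must be far smaller than the dominant additive part of the reward.

### 1.1 Contributions

First, we show that $L$ additive scores determine a quadratic assignment objective, uniformly over rankings, up to an error that decays as $1/\sqrt L$ (Theorem 1). For Kendall kernels, this turns arm selection into a family of matching problems (Theorem 2).

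Second, we obtain a contextual bandit algorithm whose regret bound includes the error of arm selection (Theorem 3). The bound allows adaptively chosen contexts and does not depend on their dimension.

Third, we prove conditional lower bounds for all efficiently computable admissible weights (Theorem 4). For uniform and DCG weights, they identify the worst-case polynomial-time regret as $T/(\log T)^{1/2+o(1)}$ (Corollary 1).

### 1.2 Organization

Section 2 defines the kernels and states the additive score theorem. Section 3 treats arm selection, Section 4 the bandit algorithm, and Section 5 the lower bounds. Section 6 discusses limitations. The appendices contain the proofs.

## 2 Kendall Kernels and Additive Scores

**Notations:** Let $2\le k\le n$, and let $\Pi^k$ be the set of tuples $\pi=(\pi_1,\dots,\pi_k)$ of distinct items from $[n]$. The rank $p_i$ of item $i$ is $r$ if $\pi_r=i$, and $k+1$ if $i$ is unlisted. For an array $\psi_{ir}$ indexed by items and ranks, the associated *additive score* is $\psi(\pi)=\sum_r\psi_{\pi_r r}$. Logarithms have base 2, and $C$ denotes an absolute constant that may change between occurrences. Real inputs can be read to any requested accuracy. We describe algorithms in exact arithmetic, since polynomially many bits suffice for our additive errors.

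### 2.1 Kendall Kernels for Top-k Rankings

Call weights $w_1\ge\dots\ge w_k>0$ and $\bar w\in[0,w_k]$ *admissible* if $rw_r$ is nondecreasing on $[k]$ and $\sum_{r\le k}w_r^2=1$. After scaling, examples include uniform weights, the DCG weights $1/\log(r+1)$, and $r^{-\alpha}$ for $0\le\alpha\le1$. Put $w_{k+1}=\bar w$ and define the unit vector $\phi(\pi)$ by

$$\phi_{ij}(\pi)=\frac{w_{p_i}w_{p_j}\operatorname{sgn}(p_j-p_i)}{Z}\quad(i<j),\qquad Z^2=\sum_{r<q\le k}w_r^2w_q^2+(n-k)\bar w^2 .$$

The kernel is $\langle\phi(\pi),\phi(\pi')\rangle$. By Claims 2 and 3 of [22], this covers the three unit-normalized kernels of that paper with product weights:

- The weighted Kendall kernel has $\bar w=0$, so $Z=\Theta(1)$.
- The convolutional kernel has all weights equal, so $Z=\Theta(\sqrt{n/k})$.
- The weighted convolutional kernel takes $\bar w$ to be the mean weight of ranks $k+1,\dots,n$ in a full ranking.

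The weights enter our bounds through $Z$ and
$$h(s)=\max_{s\le r\le k} rw_r^2 .$$
For uniform and DCG weights, $h(s)=\Theta(1)$. Admissibility gives $w_2\ge w_1/2$, $w_r\le kw_k/r$ and $k\bar w^2\le 1$. These imply

$$w_1^2\le\tfrac45(w_1^2+w_2^2),\qquad w_k^2\ge\frac1{2k^2},\qquad \frac1{10}\le Z^2\le\frac nk,\qquad n\bar w^2\le10Z^2. \tag{1}$$

For $\|\theta\|\le1$, let $W$ be the skew-symmetric matrix with $W_{ij}=\theta_{ij}$ for $i<j$, so that $\|W\|_F^2\le2$. Write $F(\pi)=Z\langle\theta,\phi(\pi)\rangle$.

**Claim 1.** *Let $a_i=\bar w\sum_jW_{ij}$ and $A_{rq}=w_r(w_q\mathbf 1_{r<q}-\bar w)$. Then*
$$F(\pi)=\sum_{r\le k}w_ra_{\pi_r}+\sum_{r,q\le k}A_{rq}W_{\pi_r\pi_q}. \tag{2}$$
*Moreover, $|A_{rq}|\le w_rw_q$, and $A_{rq}=\langle u_r,v_q\rangle$ for explicit vectors with $\|u_r\|^2,\|v_r\|^2\le 3w_r^2\log k$.*

### 2.2 A Few Additive Scores Determine the Reward

The second term of (2) has $\binom n2$ free parameters. The next theorem summarizes it by a number of additive scores that does not depend on $n$.

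**Theorem 1.** *Let $J\subseteq[k]$, $W\in\mathbb R^{n\times n}$, and $Q(\pi)=\sum_{r,q\in J}\langle u_r,v_q\rangle W_{\pi_r\pi_q}$. Suppose the pairs $(u_r,v_r)$ take at most $R$ distinct values, and let $\Lambda=\sum_{r\in J}(\|u_r\|^2+\|v_r\|^2)$. For any $L\ge1$, one can sample in polynomial time vectors $\psi_{ir}\in\mathbb R^L$, for $i\in[n]$ and $r\in J$, that depend on $r$ only through $(u_r,v_r)$ and satisfy the following with probability at least $1/2$:*
$$\sum_{i,r}\|\psi_{ir}\|^2\le4\Lambda^2\|W\|_F^2, \tag{3}$$
$$|Q(\pi)-Q(\pi')|\le\|\psi(\pi)-\psi(\pi')\|+C\Lambda\|W\|_F\sqrt{\frac{\log(2R)}L}\quad\text{for all }\pi,\pi'\in\Pi^k. \tag{4}$$

Appendix A proves Claim 1 and Theorem 1. The proof shows that $Q$ is Lipschitz in a high-dimensional additive embedding, and then projects that embedding at random. A union bound over rankings would put $k\log n$ in place of $\log(2R)$. We avoid this by bounding the Gaussian width of the embedded rankings.

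## 3 Fast Arm Selection

By Theorem 1, it suffices to examine one ranking for each approximate value of the scores. Exact matching [17] finds such rankings, as in earlier work on multi-objective and nonlinear matching [19, 2].

**Claim 2.** *Let $\sigma_{ir}$ be integer vectors whose $j$-th coordinates are bounded in absolute value by integers $M_j$. In time $\mathrm{poly}\big(n,\prod_j(2kM_j+1)\big)$, one can compute a list of rankings that, with probability at least $1/2$, attains every value in $\{\sigma(\pi):\pi\in\Pi^k\}$.*

Algorithm 1 treats the first $L$ ranks separately, because they may carry most of the weight. It also tracks the additive part of (2) by a dedicated score, so the projection error affects only the interactions.

**Algorithm 1** Arm Selection by Additive Scores

**Input:** $\theta$ with $\|\theta\|\le1$, and integers $1\le L\le k\le K$.

1. Call item $i$ *heavy* if $\|We_i\|^2>2/K^4$. Give the heavy items distinct labels in $[K^4]$, and give all other items label 0. Obtain $W'$ from $W$ by zeroing the rows and columns with label 0.
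2. Apply Theorem 1 to $Q(\pi)=\sum_{r,q>L}A_{rq}W'_{\pi_r\pi_q}$. Set $\psi_{ir}=0$ for $r\le L$. If (3) fails, return any ranking.
3. For each sequence of labels $\ell=(\ell_1,\dots,\ell_L)$, put
$$b^\ell_{ir}=w_ra_i+\mathbf 1_{r>L}\sum_{q\le L}(A_{rq}-A_{qr})W'_{i,\ell_q},$$
where a label stands for any item that carries it, and $W'_{i,0}=0$. Apply Claim 2 to
$$\sigma_{ir}=\Big(\big(\mathrm{label}(i)\,\mathbf 1_{r=q}\big)_{q\le L},\ \lfloor K^3\psi_{ir}\rfloor,\ \lfloor K^3b^\ell_{ir}\rfloor\Big).$$
4. Return the listed ranking with the largest $F$.

**Claim 3.** *There is an absolute constant $C_0\ge1$ such that Algorithm 1 runs in time $K^{C_0L}\mathrm{poly}(n)$. With probability at least $1/4$, its output satisfies*
$$\max F-F(\pi)\le C\Big(\frac{\log^{3/2}k}{\sqrt L}\sum_{L<r\le k}w_r^2+K^{-3/2}\Big).$$

For an integer budget $s\ge2$, consider three error levels, each under its own condition:

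$$\varepsilon=\begin{cases}\dfrac{h(s)\log^3k}{Z\sqrt s}&\text{(a) if } s\le k,\\[3mm] 2^{-s/(C_0k)}/Z&\text{(b) if } s\ge C_0k\log k,\\[2mm] \dfrac{\log^2s}{\sqrt s}&\text{(c) if the weights are uniform or DCG.}\end{cases}\tag{5}$$

**Theorem 2.** *Fix admissible weights and any applicable $\varepsilon$ from (5). Given $\|\theta\|\le1$ and $\delta\le1/2$, one can find in time $2^s\mathrm{poly}(n)\log(1/\delta)$ a ranking that, with probability at least $1-\delta$, maximizes $\langle\theta,\phi(\cdot)\rangle$ up to additive error $C\varepsilon$.*

Appendix B gives the proofs. Cases (a) and (b) follow from Claim 3. Case (c) has no dependence on $k$, and for long lists it replaces exact matching by linear programming.

## 4 Proposed Bandit Algorithm

In round $t$, the learner sees a context $\mathbf c_t\in\mathbb R^c$, plays $\pi_t\in\Pi^k$, and observes $y_t=f(\mathbf c_t,\pi_t)+\eta_t$. Its regret is $R_T=\sum_{t\le T}\big(\max_\pi f(\mathbf c_t,\pi)-f(\mathbf c_t,\pi_t)\big)$. We use the product kernel and the RKHS assumption of [22], with the norm bound scaled to 1.

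**Assumption 1.** *The reward is $f(\mathbf c,\pi)=\langle\Theta\mathbf c,\phi(\pi)\rangle$ with $\|\Theta\|_F\le1$. Contexts satisfy $\|\mathbf c_t\|\le1$ and may depend on the past. The noise satisfies $|\eta_t|\le\xi$ and has mean zero given everything that precedes it.*

**Algorithm 2** Top-k Bandit with a Time Budget

**Input:** Horizon $T$, budget $s$, and an error level $\varepsilon$ from (5). Set $\Theta_1=0$ and $\rho=1/((2+\xi)\sqrt{\varepsilon T})$.

In each round $t$, observe $\mathbf c_t$ and do one of the following.

1. With probability $\min(\varepsilon,1)$, play a uniformly random $\pi_t$. Let $\Theta_{t+1}$ be the projection onto the Frobenius unit ball of
$$\Theta_t-\rho\big(\langle\Theta_t\mathbf c_t,\phi(\pi_t)\rangle-y_t\big)\phi(\pi_t)\mathbf c_t^\top .$$
2. Otherwise, play the ranking from Theorem 2 with $\theta=\Theta_t\mathbf c_t$ and $\delta=1/(2T)$, and set $\Theta_{t+1}=\Theta_t$.

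Forced exploration [13] and projected gradient descent [24] are standard. We use them because they keep every arm selection problem inside the RKHS unit ball, where Theorem 2 applies.

**Theorem 3.** *For admissible weights and under Assumption 1, Algorithm 2 runs in total time $2^s\mathrm{poly}(n,c,T)$ and satisfies*
$$\mathbb E R_T\le C\varepsilon T+C(1+\xi)^2n^4/\varepsilon^4 .$$

The proof is in Appendix C. By (1), $\varepsilon\ge n^{-3/2}/2$ in case (a), and also in case (b) when $s\le k\log n$. In these cases the bound is $\mathcal O(\varepsilon T)$ for $\xi\le1$ and $T\ge n^{12}$, which gives the upper bounds in Table 1.

## 5 Lower Bounds

We use the randomized exponential time hypothesis, stated in terms of clauses by the sparsification lemma [7].

**Assumption 2.** *For some $\gamma>0$, no bounded-error randomized algorithm decides 3-SAT with $M$ clauses in time $\mathcal O(2^{\gamma M})$.*

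**Theorem 4.** *Under Assumption 2, there is an absolute constant $C$, and for each $\kappa\ge1$ a constant $C_\kappa$, with the following property. Let $k\le n\le2^s$, $T\le2^s$, and admissible weights be functions of $s$ that can be computed to $j$ bits in time $(2^sj)^\kappa$. Suppose one of the following holds for all large $s$:*

*(a) $k\ge s\log^Cs$ and $\varepsilon=\dfrac{h(s)}{Z\sqrt s\,\log^Cs}$;*

*(b) $k\log k\le s\le(k\log n)/C_\kappa$ and $\varepsilon=2^{-C_\kappa s/k}/Z$.*

*Then no randomized algorithm with total running time $2^{\kappa s}$ achieves $\mathbb ER_T\le\varepsilon T$ for all large $s$ and all rewards satisfying Assumption 1. This holds even with one fixed context and no noise.*

Appendix D gives the proof. In (a), a sparse ordering instance on about $s$ vertices is spread over a window of ranks with nearly equal weights. When the weights decay, these items could gain by leaving the window for the top of the list. We prevent this with a block of anchor items that loses more from any such move than the other items gain.

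**Corollary 1.** *Consider uniform or DCG weights under Assumption 1, with $\xi\le1$. There is a polynomial-time algorithm such that, for all $k\le n$ and $T\ge n^5$,*
$$\mathbb ER_T\le C\,\frac{T(\log\log T)^2}{\sqrt{\log T}} .$$
*Under Assumption 2, no polynomial-time algorithm achieves $\mathbb ER_T=\mathcal O\big(T/(\sqrt{\log T}\,(\log\log T)^C)\big)$ over the same range. Nor does any achieve $\mathrm{poly}(n)\,T^{1-\delta}$ for a constant $\delta>0$.*

*Proof.* For the upper bound, use Theorem 3 in case (c) with $s=\lceil\log T\rceil$. The second term is $\mathcal O(T^{4/5}\log^2T)$. For the lower bounds, use Theorem 4(a) with $T=2^s$ and $n=2k=2s^2$. Then $h(s)$ and $Z$ are $\Theta(1)$, and $n$ is polylogarithmic in $T$. □

## 6 Discussion

Theorem 4 applies to every implementation of GP-TopK that makes at most $2^s$ acquisition evaluations per round. Under Assumption 2, therefore, no polynomial-time local search preserves its $\sqrt T$ guarantee. Sublinear regret is nevertheless attainable in polynomial time. The bounds also quantify the effect of kernel design at a fixed RKHS norm. Convolution reduces the unavoidable regret by the factor $Z$, and discounts steeper than $r^{-1/2}$ improve its exponent in $s$.

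**Future Directions and Limitations.** The results concern worst-case RKHS rewards and do not address rewards drawn from the Gaussian process prior. Budgets between $k/\mathrm{polylog}\,k$ and $Ck\log k$ are not matched. We have not optimized the horizon at which the computational term starts to dominate. Finally, the polynomial overhead of Algorithm 1 is large, and it remains to be seen whether additive scores yield a practical heuristic.

## A Kendall Kernels and Additive Scores – Omitted Details

### A.1 Proof of Claim 1

By skew-symmetry,
$$F(\pi)=\sum_{(i,j):\,p_i<p_j}w_{p_i}w_{p_j}W_{ij}=\sum_{r<q\le k}w_rw_qW_{\pi_r\pi_q}+\bar w\sum_{r\le k}w_r\sum_{j\notin\pi}W_{\pi_rj}.$$
Writing the last inner sum as $\sum_jW_{\pi_rj}-\sum_{q\le k}W_{\pi_r\pi_q}$ gives (2). The bound on $|A_{rq}|$ follows from $0\le\bar w\le w_q$.

For the factorization, we use the standard dyadic decomposition of the triangular matrix (see, e.g., [16]). Take a binary tree of depth $\lceil\log k\rceil$ with leaves $1,\dots,k$ in order. Let $\alpha_r$ be the indicator vector of the internal nodes whose left subtree contains $r$. Define $\alpha'_r$ in the same way with right subtrees. Only the lowest common ancestor of $r$ and $q$ can contribute to $\langle\alpha_r,\alpha'_q\rangle$, so this inner product equals $\mathbf 1_{r<q}$. Set
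$$u_r=w_r(\alpha_r,1),\qquad v_r=(w_r\alpha'_r,-\bar w).$$
Then $\langle u_r,v_q\rangle=A_{rq}$, and both squared norms are at most $(\lceil\log k\rceil+1)w_r^2\le3w_r^2\log k$. □

### A.2 Proof of Theorem 1

We use the following deviation inequality ([20]; see [15, Theorem 1.1]). If $G$ has $L$ rows of independent standard Gaussian entries, $g$ is a standard Gaussian vector, and $\mathcal K$ is a bounded set, then
$$\mathbb E\sup_{x\in\mathcal K}\Big|\|Gx\|-\sqrt L\|x\|\Big|\le C\,\mathbb E\sup_{x\in\mathcal K}|\langle g,x\rangle|. \tag{6}$$

**An additive embedding.** Let $U_\pi=\sum_{r\in J}e_{\pi_r}u_r^\top$ and $V_\pi=\sum_{r\in J}e_{\pi_r}v_r^\top$. Then $Q(\pi)=\langle U_\pi,WV_\pi\rangle$, so
$$Q(\pi)-Q(\pi')=\langle U_\pi,W(V_\pi-V_{\pi'})\rangle+\langle V_{\pi'},W^\top(U_\pi-U_{\pi'})\rangle .$$
The items of a ranking are distinct, which gives $\|U_\pi\|_F^2+\|V_{\pi'}\|_F^2=\Lambda$. Define
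$$z_{ir}=\sqrt\Lambda\,\big(We_iv_r^\top,\ W^\top e_iu_r^\top\big),$$
viewed as one vector. By Cauchy–Schwarz,
$$|Q(\pi)-Q(\pi')|\le\|z(\pi)-z(\pi')\|. \tag{7}$$
Summing the squared norms gives $\sum_{i,r}\|z_{ir}\|^2=\Lambda^2\|W\|_F^2$.

**Its Gaussian width.** Put $\nu_i^2=\|We_i\|^2+\|W^\top e_i\|^2$ and $\omega_r^2=\Lambda(\|u_r\|^2+\|v_r\|^2)$. Then
$$\|z_{ir}\|\le\nu_i\omega_r,\qquad\|\nu\|^2=2\|W\|_F^2,\qquad\|\omega\|=\Lambda .$$
Let $Y_i=\max_r|\langle g,z_{ir}\rangle|/(\nu_i\omega_r)$, with $0/0=0$. This is the largest absolute value of at most $R$ centered Gaussians of variance at most 1. Hence $\mathbb EY_i^2\le C\log(2R)$ by the Gaussian tail bound and a union bound [21]. Using distinctness of the items again, every $\pi$ satisfies
$$|\langle g,z(\pi)\rangle|\le\sum_{r\in J}\omega_r\nu_{\pi_r}Y_{\pi_r}\le\Lambda\Big(\sum_{i\in[n]}\nu_i^2Y_i^2\Big)^{1/2}.$$
The right side does not depend on $\pi$. Its expectation is at most $C\Lambda\|W\|_F\sqrt{\log(2R)}$.

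**Projection.** Set $\psi_{ir}=Gz_{ir}/\sqrt L$. Apply (6) to $\mathcal K=\{z(\pi)-z(\pi')\}$. By Markov's inequality and (7), inequality (4) holds with probability at least $3/4$. Since $\mathbb E\|\psi_{ir}\|^2=\|z_{ir}\|^2$, Markov's inequality also gives (3) with probability at least $3/4$. □

## B Fast Arm Selection – Omitted Details

### B.1 Proof of Claim 2

We use the following form of the exact matching algorithm [17]. Given a bipartite graph on $2n$ vertices with integer edge weights bounded by $M$, it finds a perfect matching of a prescribed total weight, if one exists. It succeeds with probability $1-\delta$ in time $\mathrm{poly}(n,M,\log(1/\delta))$.

Add $n-k$ dummy ranks with zero scores, so that rankings correspond to perfect matchings. Give edge $(i,r)$ the weight
$$\sum_j\sigma_{ir}(j)\prod_{j'<j}(2kM_{j'}+1).$$
The $j$-th coordinate of $\sigma(\pi)$ lies in $[-kM_j,kM_j]$, so the total weight determines $\sigma(\pi)$. Run the algorithm for each of the $N=\prod_j(2kM_j+1)$ possible totals, with $\delta=1/(2N)$. □

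### B.2 Proof of Claim 3

**Running time.** There are at most $K^4$ heavy items because $\|W\|_F^2\le2$. Hence there are $K^{\mathcal O(L)}$ label sequences. By Claim 1, the parameter $\Lambda$ in step 2 satisfies
$$\Lambda\le6\log k\sum_{L<r\le k}w_r^2\le6\log k .$$
By (3), the first $2L$ coordinates of $\sigma_{ir}$ are bounded by $K^{\mathcal O(1)}$. The last is $\mathcal O(K^3\sqrt n)$. Claim 2 now gives the time bound.

**Error.** Define $F'$ by replacing $W$ with $W'$ in the second term of (2), keeping $a$ unchanged. Claim 1 gives $\|A\|_F\le1$. Every nonzero entry of $W-W'$ between listed items lies in the row or column of a listed item with label 0. There are at most $k$ such items, so
$$|F(\pi)-F'(\pi)|\le\big(2k\cdot2/K^4\big)^{1/2}\le2K^{-3/2}.$$

Let $\pi^*$ maximize $F$, and let $\ell$ be the labels of its first $L$ items. On rankings that begin with these labels,
$$F'(\pi)=\text{constant}+b^\ell(\pi)+Q(\pi).$$
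With probability at least $1/4$, both (3) and (4) hold and the list for $\ell$ contains a ranking $\pi$ with $\sigma(\pi)=\sigma(\pi^*)$. This ranking begins with the labels $\ell$. The rounding in step 3 gives
$$|b^\ell(\pi)-b^\ell(\pi^*)|\le kK^{-3},\qquad\|\psi(\pi)-\psi(\pi^*)\|\le\sqrt L\,kK^{-3}\le K^{-3/2}.$$
Inequality (4), with $R=k$ and the bound on $\Lambda$ above, completes the proof. □

### B.3 Proof of Theorem 2

It suffices to succeed with probability $1/4$, since we can repeat $\mathcal O(\log(1/\delta))$ times and keep the best ranking. Recall that the objective is $F/Z$.

**Case (a).** Use Claim 3 with $K=k$ and $L=\lceil s/(C_0\log k)\rceil\le s$. For $r\ge s$ we have $w_r^2\le h(s)/r$. For $r<s$, admissibility gives $w_r^2\le s^2w_s^2/r^2\le s\,h(s)/r^2$. Therefore
$$\sum_{L<r\le k}w_r^2\le h(s)\Big(\frac sL+1+\ln k\Big)\le Ch(s)\log k .$$
By (1), $h(s)\ge kw_k^2\ge1/(2k)$, so $k^{-3/2}\le2h(s)/\sqrt s$. The error in $F$ is thus at most $Ch(s)\log^3k/\sqrt s$.

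**Case (b).** Use Claim 3 with $L=k$ and $K=\lfloor2^{s/(C_0k)}\rfloor\ge k$. The sum over $r$ is empty.

**Case (c), short lists.** Let $L=\min\{k,\lceil s/(C_1\log s)\rceil\}$. Here $C_1\ge1$ is a constant large enough that the factors $s^{\mathcal O(L)}$ below are $\mathcal O(2^s)$. If $k\le s^3$, use Claim 3 with $K=s^3$. The error in $F$ is at most $C\log^2s/\sqrt s$, and $Z^2\ge1/10$.

**Case (c), long lists.** Suppose $k>s^3$. Split $[k]$ into $s$ consecutive blocks of size $\lfloor k/s\rfloor$ or $N=\lceil k/s\rceil$. Let $\beta(r)$ be the block of rank $r$, and let $\tilde w_r$ be the smallest weight in that block. We have
$$\sum_{r\le N}w_r^2\le C/s .$$
This is immediate for uniform weights. For DCG weights, it follows from $\sum_{r\le N}\log^{-2}(r+1)=\Theta(N/\log^2N)$ and $N\ge k^{2/3}$.

Consequently, the squared weights in each block sum to at most $C/s$. Since $w_r\ge\tilde w_r$ for all $r$ and $\tilde w_r\ge w_{r+N}$ for $r\le k-N$, we also get
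$$\|w-\tilde w\|^2\le\sum_{r\le k}(w_r^2-\tilde w_r^2)\le C/s .$$

Define $\tilde F$ by (2), using $\tilde w_r$ and $\tilde A_{rq}=\tilde w_r(\tilde w_q\mathbf 1_{\beta(r)<\beta(q)}-\bar w)$. Bounding separately the change of weights, the pairs within a block, and the term in $\bar w$, we find
$$\|A-\tilde A\|_F\le2\|w-\tilde w\|+C/\sqrt s+\bar w\sqrt k\,\|w-\tilde w\|\le C/\sqrt s .$$
By (1), $\|a\|^2\le2n\bar w^2\le20Z^2$. Hence $|F-\tilde F|\le CZ/\sqrt s$ on all rankings.

The tree construction of Appendix A.1, applied to the $s$ blocks, factors $\tilde A$ with $R=s$ and $\Lambda\le6\log s$. Apply Theorem 1, returning any ranking if (3) fails, and suppose that (3) and (4) hold. Append the coordinate $\tilde w_ra_i/Z$ to each score. The resulting vectors depend only on the item and the block, so we write them as $\hat\psi_{i\beta}\in\mathbb R^{L+1}$. They satisfy
$$\frac{|F(\pi)-F(\pi')|}Z\le C\|\hat\psi(\pi)-\hat\psi(\pi')\|+\frac{C\log^2s}{\sqrt s}. \tag{8}$$
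Each block has at least $k/(2s)$ ranks. So (3) and the bound on $\|a\|$ give $\sum_{i,\beta}\|\hat\psi_{i\beta}\|^2\le Cs\log^2s/k$. For any set $I$ of items, it follows that
$$\sum_{i\in I}\max_\beta\|\hat\psi_{i\beta}\|\le C\sqrt{|I|s/k}\,\log s. \tag{9}$$
In particular, $\|\hat\psi(\pi)\|\le C\sqrt s\log s$.

Add a block of size $n-k$ with zero scores for the unlisted items. Enumerate the $s^{\mathcal O(L)}$ points $\tau$ of a grid with spacing $1/s$ that covers the possible scores. For each $\tau$, compute a vertex of the following polytope if it is nonempty:
$$X\ge0,\qquad\sum_\beta X_{i\beta}=1,\qquad\sum_iX_{i\beta}=|\text{block }\beta|,\qquad\Big\|\sum_{i,\beta}X_{i\beta}\hat\psi_{i\beta}-\tau\Big\|_\infty\le\frac1s .$$

As in [14], a vertex has at most $n+(s+1)+(L+1)$ nonzero entries. Hence at most $s+L+2\le3s$ items are assigned fractionally. The capacities left by the other items are nonnegative integers that sum to the number of fractional items. Fill them arbitrarily with these items, and order each block arbitrarily. By (9), this changes the score by at most $Cs\log s/\sqrt k\le C\log s/\sqrt s$.

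For the grid point nearest to $\hat\psi(\pi^*)$, the polytope is nonempty. The resulting ranking satisfies
$$\|\hat\psi(\pi)-\hat\psi(\pi^*)\|\le\frac{2\sqrt{L+1}}s+\frac{C\log s}{\sqrt s}.$$
By (8), the best ranking found has error at most $C\log^2s/\sqrt s$. □

## C Proposed Bandit Algorithm – Omitted Details

*Proof of Theorem 3.* The running time follows from Theorem 2. Since $R_T\le2T$, we may assume $\varepsilon\le1$. Let
$$E_t(\pi)=\langle(\Theta_t-\Theta)\mathbf c_t,\phi(\pi)\rangle,$$
so that $|E_t|\le2$. Write $\|\cdot\|_{L^2}$ for the norm under the uniform distribution on $\Pi^k$.

**From average error to uniform error.** The functions $\langle\theta,\phi(\cdot)\rangle$ form a space of dimension $D\le n^2$ that is invariant under relabeling of the items. Take an $L^2$-orthonormal basis $g_1,\dots,g_D$. The function $\sum_jg_j(\pi)^2$ does not depend on the choice of basis, so it is invariant under relabeling. Relabelings act transitively on $\Pi^k$, so this function is constant and equals its mean $D$. Cauchy–Schwarz gives $\|E_t\|_\infty\le n\|E_t\|_{L^2}$.

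**Average error.** Projection onto the unit ball does not increase the distance to $\Theta$. In an exploration round, therefore,
$$\|\Theta_{t+1}-\Theta\|_F^2\le\|\Theta_t-\Theta\|_F^2-2\rho\big(E_t(\pi_t)-\eta_t\big)E_t(\pi_t)+\rho^2(2+\xi)^2 .$$
Taking expectations and summing over all rounds,
$$2\rho\varepsilon\sum_t\mathbb E\|E_t\|_{L^2}^2\le1+\varepsilon T\rho^2(2+\xi)^2=2 .$$
Thus $\sum_t\mathbb E\|E_t\|^2_{L^2}\le(2+\xi)\sqrt{T/\varepsilon}$.

**Regret.** An exploration round or a failed selection costs at most 2. Any other round costs at most $C\varepsilon+2\|E_t\|_\infty$. By Cauchy–Schwarz,
$$\mathbb ER_T\le C\varepsilon T+1+2n(2+\xi)^{1/2}T^{3/4}\varepsilon^{-1/4}.$$
The last term equals $2(\varepsilon T)^{3/4}\big((2+\xi)^2n^4/\varepsilon^4\big)^{1/4}$. The weighted AM–GM inequality finishes the proof. □

## D Lower Bounds – Omitted Details

### D.1 From Regret to Satisfiability

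Given a 3-CNF formula with $M$ clauses, set $s=\lfloor M/C'\rfloor$, where $C'\ge1$ is a large constant depending on $\kappa$ and $\gamma$. We may assume that $M$ is large. Below we construct a reward of norm at most 1, a threshold $f_0$, and a gap $\Gamma\ge6\varepsilon$ such that:

- if the formula is satisfiable, then $\max f\ge f_0+\Gamma$;
- otherwise, $\max f\le f_0$.

Suppose an algorithm as in Theorem 4 exists. Simulate it on $f$ with context $1$ and no noise. Accept if some played ranking has reward above $f_0+\Gamma/4$, testing this to accuracy $\Gamma/8$.

An unsatisfiable formula is never accepted. For a satisfiable formula, Markov's inequality gives $R_T\le\Gamma T/2$ with probability at least $2/3$. In that event some played ranking has reward at least $f_0+\Gamma/2$, and we accept. The total time is $2^{\mathcal O_\kappa(s)}\mathrm{poly}(M)$, which is $\mathcal O(2^{\gamma M})$ for large $C'$. This contradicts Assumption 2. It remains to construct $f$.

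### D.2 Proof of Theorem 4(a)

**A hard ordering instance.** The quasi-linear PCP theorem [5] and the linear-size reductions of [18] give constants $\Delta$ and $\delta\in(0,1)$ and a polynomial-time map with the following property. It sends a formula with $M$ clauses to an integer $v_0$ and a graph with $m\le M\,\mathrm{polylog}\,M$ vertices and maximum degree at most $\Delta$. The minimum vertex cover size $\mathrm{vc}$ is at most $v_0$ if the formula is satisfiable, and at least $v_0+\delta m$ otherwise. Taking disjoint copies if needed, we may assume $s\le m\le s\log^{C_2}s$ for an absolute constant $C_2$.

Following Karp [11], replace each vertex $v$ by an arc $v^-\to v^+$. Replace each edge $uv$ by the arcs $u^+\to v^-$ and $v^+\to u^-$. This digraph has $2m$ vertices, total degree at most $d=\Delta+1$, at most $dm$ arcs, and no antiparallel arcs.

The minimum number of backward arcs in an ordering is $\mathrm{vc}$. Indeed, deleting the arcs $v^-\to v^+$ of a cover destroys all cycles. Conversely, each edge gives a 4-cycle that must contain a backward arc, so the original vertices at the heads of backward arcs form a cover.

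Let the *value* of an ordering be its number of forward arcs minus its number of backward arcs, and let $\mathrm{OPT}$ be the maximum value. Put $V_0=\#\text{arcs}-2v_0-2\delta m$. Then $\mathrm{OPT}\ge V_0+2\delta m$ if the formula is satisfiable, and $\mathrm{OPT}\le V_0$ otherwise.

**Choosing the window.** Let $\mu=\delta/(2d)$ and $r_1=\lceil2m/\mu\rceil\ge s$. If $C$ is large, then $r_1\le k/2$. Choose an integer $r_0\in[r_1,k/2]$ that maximizes $r_0w_{r_0}^2$, and write $w_*=w_{r_0}$. We claim that
$$r_0w_*^2\ge\frac{s\,h(s)}{3r_1}. \tag{10}$$
Let $r\ge s$ attain $h(s)$. If $r<r_1$, admissibility gives $r_1w_{r_1}^2\ge r^2w_r^2/r_1\ge s\,h(s)/r_1$. If $r>k/2$, then $\lfloor k/2\rfloor w_{\lfloor k/2\rfloor}^2\ge h(s)/3$. Otherwise $r$ is itself a candidate for $r_0$. This proves (10).

**The reward.** Items $1,\dots,r_0$ are *anchors*. Each vertex of the digraph is represented by $b=\lfloor\mu r_0/(2m)\rfloor\ge\mu r_0/(4m)$ further items, its *copies*. In total we use at most $(1+\mu)r_0\le k$ items. Let
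$$P=\Big(\sum_{i<j\le r_0}w_i^2w_j^2\Big)^{1/2},\qquad\lambda=\frac1{b\sqrt{dm}} .$$
Set $W_{ij}=w_iw_j/P$ for anchors $i<j$. Set $W_{ij}=\lambda$ when $i$ and $j$ are copies of the tail and head of an arc. Extend by skew-symmetry, with all other entries zero.

The corresponding $\theta$ has $\|\theta\|^2\le2$, so $f=F/(\sqrt2Z)$ has norm at most 1. Write $F=F_{\rm anc}+F_{\rm cop}$ for the contributions of anchor pairs and copy pairs. Given a ranking, write $x_i=w_{p_i}$.

**Satisfiable case.** List the anchors first, in order, so that $F_{\rm anc}=P$. Then list the copies according to an optimal ordering of the digraph. Their ranks lie between $r_0$ and $(1+\mu)r_0$. By admissibility, their weights lie in $[(1-\mu)w_*,w_*]$. Hence
$$F\ge P+\lambda b^2w_*^2(\mathrm{OPT}-2\mu dm)\ge P+\lambda b^2w_*^2(V_0+\delta m). \tag{11}$$

**Unsatisfiable case.** Fix any ranking, and measure how far the copies intrude on the top ranks by
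$$\mathcal E=\sum_{i\text{ copy}}(x_i^2-w_*^2)_+ .$$

*The gain of the copies.* Let $\tilde x_i=\min(x_i,w_*)$. Checking the cases in which zero, one, or both of $x_i,x_j$ exceed $w_*$ gives
$$0\le x_ix_j-\tilde x_i\tilde x_j\le\tfrac12(x_i^2-w_*^2)_++\tfrac12(x_j^2-w_*^2)_+ .$$
Let $\tilde F_{\rm cop}$ be $F_{\rm cop}$ with $\tilde x$ in place of $x$. Each copy interacts with at most $db$ others, so
$$F_{\rm cop}\le\tilde F_{\rm cop}+\tfrac12\lambda db\,\mathcal E=\tilde F_{\rm cop}+\tfrac12\sqrt{d/m}\,\mathcal E .$$

To bound $\tilde F_{\rm cop}$, independently for each vertex choose a uniformly random copy $i$ and keep the vertex with probability $\tilde x_i/w_*$. Order the kept vertices by the ranks of their chosen copies, breaking ties uniformly at random. The expected value of this ordering on the induced digraph is $\tilde F_{\rm cop}/(\lambda b^2w_*^2)$.

Inserting a missing vertex first or last changes the value by opposite amounts. So the ordering extends to all vertices without loss, and its value is at most $\mathrm{OPT}\le V_0$. For $m\ge100d$, we obtain
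$$F_{\rm cop}\le\lambda b^2w_*^2V_0+\mathcal E/20. \tag{12}$$

*The loss of the anchors.* Let $\zeta_1\ge\dots\ge\zeta_{r_0}$ be the values $x_i^2$ of the anchors. Then $\zeta_r\le w_r^2$. By Cauchy–Schwarz,
$$F_{\rm anc}\le P':=\Big(\sum_{r<q\le r_0}\zeta_r\zeta_q\Big)^{1/2}\le P .$$
The sum of $(x_i^2-w_*^2)_+$ over all items equals $\sum_{r\le r_0}(w_r^2-w_*^2)$. The anchors contribute at least $\sum_r(\zeta_r-w_*^2)$ to this sum, and the copies contribute $\mathcal E$. Therefore
$$\sum_{r\le r_0}(w_r^2-\zeta_r)\ge\mathcal E .$$

Let $S=\sum_{r\le r_0}w_r^2$. By (1), $S-w_r^2\ge S/5$ for every $r\le r_0$. Since $w_r^2w_q^2-\zeta_r\zeta_q\ge(w_r^2-\zeta_r)w_q^2$,
$$P^2-P'^2\ge\frac12\sum_{r\le r_0}(w_r^2-\zeta_r)(S-w_r^2)\ge\frac{S\mathcal E}{10}.$$
As $P+P'\le2S$, this gives $F_{\rm anc}\le P-\mathcal E/20$. Adding (12),
$$F\le P+\lambda b^2w_*^2V_0. \tag{13}$$

**The gap.** Let $f_0$ be the right side of (13) divided by $\sqrt2Z$. By (10), (11) and (13), we may take
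$$\Gamma=\frac{\lambda b^2w_*^2\,\delta m}{\sqrt2Z}\ge\frac{\delta\mu}{4\sqrt{2d}}\cdot\frac{r_0w_*^2}{Z\sqrt m}=\Omega\Big(\frac{s\,h(s)}{Zm^{3/2}}\Big).$$
Since $m\le s\log^{C_2}s$, this is at least $6\varepsilon$ for a large absolute constant $C$ and all large $s$. □

### D.3 Proof of Theorem 4(b)

We start from the standard reduction to $k$-clique (cf. [3]). Split the clauses into $k$ groups of size at most $\lceil M/k\rceil$. Create a vertex for each group and each assignment to its variables that satisfies it. If some group has no such assignment, reject. Join vertices from different groups when their assignments are consistent.

This graph has a $k$-clique exactly when the formula is satisfiable. Since $k\le2^{s/k}$, its number of vertices is
$$m\le k\,8^{\lceil M/k\rceil}=2^{\mathcal O_\kappa(s/k)}.$$
For large $C_\kappa$, the hypothesis on $n$ gives $3m\le n$.

Set $W_{ij}=1=-W_{ji}$ for each edge with $i<j$, and set the other entries among these $m$ vertices to zero. Let $\sigma_i=\sum_{j\le m}W_{ij}$, so that $\sum_i\sigma_i=0$. Add $2m$ further items $j$ with $W_{ij}=-W_{ji}=-\sigma_i/(2m)$ for $i\le m$. All remaining entries are zero.

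The new entries have absolute value at most $1/2$, and every row of $W$ now sums to zero. Hence $a=0$ in (2), and
$$F(\pi)=\sum_{r<q}(A_{rq}-A_{qr})W_{\pi_r\pi_q},\qquad A_{rq}-A_{qr}=w_r(w_q-\bar w)+w_q\bar w\ge w_q^2\ge\frac1{2k^2}\quad(r<q).$$

A $k$-clique listed in increasing order attains $\sum_{r<q}(A_{rq}-A_{qr})$. If there is no $k$-clique, every ranking has a pair $r<q$ with $W_{\pi_r\pi_q}\le1/2$. Since all entries are at most 1, its value is smaller by at least $1/(4k^2)$.

Finally, $\|\theta\|\le3m$, so $f=F/(3mZ)$ has norm at most 1. The gap is
$$\Gamma=\frac1{12k^2mZ}=\frac{2^{-\mathcal O_\kappa(s/k)}}Z,$$
which is at least $6\varepsilon$ for large $C_\kappa$. □
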